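\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\mathbf A} \newcommand{\bB}{\mathbf B} \newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D} \newcommand{\bE}{\mathbf E} \newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G} \newcommand{\bI}{\mathbf I} \newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L} \newcommand{\bN}{\mathbf N} \newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q} \newcommand{\bR}{\mathbf R} \newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T} \newcommand{\bW}{\mathbf W} \newcommand{\bY}{\mathbf Y}
\newcommand{\be}{\mathbf e} \newcommand{\bv}{\mathbf v} \newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x} \newcommand{\by}{\mathbf y} \newcommand{\bz}{\mathbf z}
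\newcommand{\bGam}{\boldsymbol\Gamma} \newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bxi}{\boldsymbol\xi} \newcommand{\zero}{\mathbf 0}
\newcommand{\tA}{\tilde{\mathbf A}} \newcommand{\tC}{\tilde{\mathbf C}}
\newcommand{\tr}{\mathsf T} \newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Strong Detectability Criterion\\ for Linear Time Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Tranninger, Seeber, Rueda-Escobedo and Horn on linear time varying systems with unknown inputs. Under bounds on the coefficients and their derivatives and a uniform rank condition, the theorem equates uniform strong$^*$ detectability with detectability of an auxiliary pair. Necessity is obtained by running the observer along solutions of the auxiliary system. Sufficiency is obtained by low-pass filtering a stabilizing gain. No Riccati theory is needed, and the only estimate is one application of Gronwall's inequality. Under the same assumptions, a separate argument shows that the derivative block of the auxiliary output matrix can be omitted.
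\end{abstract}

\section{Introduction}

Unknown input observers estimate the state of a plant whose disturbances are neither measured nor modeled. For linear time invariant systems, Hautus~\cite{hautus} characterized their existence by strong$^*$ detectability, and Darouach, Zasadzinski and Xu~\cite{dzx} reduced the full-order design to an ordinary output injection problem. A recent treatment of functional observers in that setting is~\cite{darouach}. For time varying systems with bounded unknown inputs, observers based on sliding mode differentiators are available, see, e.g.,~\cite{davila}.

Tranninger, Seeber, Rueda-Escobedo and Horn~\cite{source} treated linear observers for time varying systems with arbitrary unknown inputs. Under the regularity and rank assumptions (A1)--(A3) below, they showed that such an observer exists exactly when an auxiliary pair $(\tA,\tC)$ is detectable. Their proof, which appears to be the only one available, has three ingredients. The first is a characterization of all strong observers by a stability condition and two matrix identities. The second is a parametrization of the solutions of the decoupling identity. The third, quoted from~\cite{ravi}, is that the filtering Riccati equation of a detectable pair has a bounded solution on the half line and that this solution is stabilizing. It supplies a gain with a bounded derivative, which the definition of detectability does not provide.

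The present note proves the same theorem without these three ingredients. Every solution of the auxiliary system is a trajectory of the plant, so a stabilizing gain can be read off from any strong observer. Conversely, any bounded stabilizing gain acquires a bounded derivative in a first-order low-pass filter, and it remains stabilizing if the filter is fast enough.

The last step uses the classical near-identity substitution of averaging theory~\cite[Ch.~10]{khalil}. It is an instance of the principle that exponential stability survives integrally small perturbations~\cite{coppel,gil}, and it is proved here in full. The formulas which turn the gain into an observer are those of~\cite{source}, with time invariant predecessors in~\cite{dzx}.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:prelim} contains the filtering lemma. The theorem is proved in Sections~\ref{sec:nec} and~\ref{sec:suf}. The remainder is not needed for that proof. Section~\ref{sec:ext} shows that, under (A1)--(A3), $\tC$ may be replaced by the original output matrix, which was established in~\cite{source} for square and for time invariant systems. Section~\ref{sec:example} gives an example, and Section~\ref{sec:outlook} concludes.

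\emph{Notation:} Bold capitals denote matrices and bold lower case letters denote vectors. The Euclidean norm and its induced norm are written $\|\cdot\|$, the identity is $\bI$, and $\preceq$ is the semidefinite order. Functions are defined on $\mathbb J=[0,\infty)$ and are measurable, and their time argument is usually dropped. ``Bounded'' and ``Lipschitz'' are meant uniformly on $\mathbb J$. Solutions of differential equations are locally absolutely continuous, and identities involving derivatives hold almost everywhere. The derivative of a Lipschitz function is set to zero on the null set where it does not exist.

\section{Problem Statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
  \dot\bx=\bA(t)\bx+\bD(t)\bw,\qquad \by=\bC(t)\bx,
\end{equation}
where $\bx(t)\in\mathbb R^n$ is to be estimated from $\by(t)\in\mathbb R^p$. The unknown input $\bw(t)\in\mathbb R^q$ is any locally integrable function. The assumptions are those of~\cite{source}:
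\begin{enumerate}
  \item[(A1)] $\bA$ and $\bD$ are differentiable, and $\bA,\dot\bA,\bD,\dot\bD$ are bounded.
  \item[(A2)] $\bC$ is twice differentiable, and $\bC,\dot\bC,\ddot\bC$ are bounded.
  \item[(A3)] $\bGam=\bC\bD$ satisfies $\bGam^\tr\bGam\succeq\gamma\bI$ for a constant $\gamma>0$.
\end{enumerate}
By (A3), the pseudoinverse of $\bGam$ is $\bGam^\dag=(\bGam^\tr\bGam)^{-1}\bGam^\tr$, and $\bGam^\dag\bGam=\bI$. The factor $(\bGam^\tr\bGam)^{-1}$ has norm at most $\gamma^{-1}$, and its derivative has norm at most $\gamma^{-2}\|\frac{d}{dt}(\bGam^\tr\bGam)\|$. Hence $\bA,\bD,\bC,\dot\bC,\bGam^\dag$, and all their sums and products, are bounded and Lipschitz.

\section{Preliminaries -- Detectability}\label{sec:prelim}

\begin{definition}[stability and detectability]
The system $\dot\be=\bF(t)\be$, or briefly $\bF$, is \emph{uniformly exponentially stable} (UES) if there are $M,\mu>0$ such that all solutions obey
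\begin{equation}\label{eq:ues}
  \|\be(t)\|\le Me^{-\mu(t-t_0)}\|\be(t_0)\|\qquad\text{for all } t\ge t_0\ge0 .
\end{equation}
A pair $(\bA,\bC)$ is \emph{(uniformly exponentially) detectable} if $\bA-\bL\bC$ is UES for some bounded gain $\bL$.
\end{definition}

The gain in this definition may be discontinuous. The next lemma, which concerns a general pair, removes this defect.

\begin{lemma}[gain filtering]\label{le:filter}
Let $\bA$ be bounded, and let $\bC$ be bounded and Lipschitz. If $(\bA,\bC)$ is detectable, then $\bA-\bK\bC$ is UES for some bounded Lipschitz gain $\bK$.
\end{lemma}

\begin{proof}
Let $\bL$ be bounded and let $\bF=\bA-\bL\bC$ satisfy~\eqref{eq:ues}. For $\eps>0$, define $\bK$ by
\begin{equation}\label{eq:filter}
  \eps\dot\bK=\bL-\bK,\qquad \bK(0)=\zero .
\end{equation}
Then $\bK(t)=\eps^{-1}\int_0^te^{-(t-s)/\eps}\bL(s)\,ds$, so $\|\bK\|\le\sup\|\bL\|$ for every $\eps$, and $\bK$ is Lipschitz by~\eqref{eq:filter}.

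Put $\bN=\bA-\bK\bC=\bF+\eps\dot\bK\bC$. If $\dot\be=\bN\be$, the terms with $\dot\bK$ cancel in the derivative of $\bv=\be-\eps\bK\bC\be$, leaving
\[
  \dot\bv=\bF\bv+\eps\bB\be,\qquad \bB=\bF\bK\bC-\bK(\dot\bC+\bC\bN).
\]
Both $\|\bK\bC\|$ and $\|\bB\|$ are bounded by a constant $c$ which does not depend on $\eps$. Let $\delta=\eps c<1$, so that $\|\bv-\be\|\le\delta\|\be\|$. Variation of constants for $\bv$ then shows that $\varphi(t)=e^{\mu(t-t_0)}\|\be(t)\|$ satisfies
\[
  (1-\delta)\varphi(t)\le(1+\delta)M\varphi(t_0)+\delta M\int_{t_0}^t\varphi(s)\,ds .
\]
By Gronwall's inequality, $\be$ obeys~\eqref{eq:ues} with the constants
\begin{equation}\label{eq:const}
  M'=\frac{1+\delta}{1-\delta}\,M,\qquad \mu'=\mu-\frac{\delta M}{1-\delta},
\end{equation}
and $\mu'>0$ for small $\eps$.
\end{proof}

\section{Main Results -- Uniform Strong$^*$ Detectability}

The following definition and theorem are Definition~3 and Theorem~1 of~\cite{source}.

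\begin{definition}[uniform strong$^*$ detectability]
Let $\bN,\bR$ be bounded and let $\bS$ be bounded and Lipschitz. The system
\begin{equation}\label{eq:obs}
  \dot\bz=\bN(t)\bz+\bR(t)\by,\qquad \hat\bx=\bz+\bS(t)\by
\end{equation}
is a \emph{strong observer} for~\eqref{eq:plant} if there are $M,\mu>0$ such that $\be=\bx-\hat\bx$ obeys~\eqref{eq:ues} for all $\bx(0)$, $\bz(0)$ and $\bw$. A plant which admits a strong observer is \emph{uniformly strong$^*$ detectable}.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold, and set
\begin{equation}\label{eq:aux}
  \tA=\bA-\bD\bGam^\dag(\bC\bA+\dot\bC),\qquad
  \bG=\bC\tA+\dot\bC,\qquad
  \tC=\begin{bmatrix}\bC\\ \bG\end{bmatrix}.
\end{equation}
Then the following are equivalent:
\begin{enumerate}
  \item[(i)] The plant~\eqref{eq:plant} is uniformly strong$^*$ detectable.
  \item[(ii)] The pair $(\tA,\tC)$ is uniformly exponentially detectable.
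\end{enumerate}
\end{theorem}

Each implication is given its own subsection.

\subsection{Item (i) implies item (ii)}\label{sec:nec}

Let~\eqref{eq:obs} be a strong observer. For $\bx=\zero$ and $\bw=\zero$, the error $\be=-\bz$ is an arbitrary solution of $\dot\be=\bN\be$. Thus $\bN$ is UES.

Now let $\bx$ be any solution of $\dot\bx=\tA\bx$. It solves~\eqref{eq:plant} for the continuous input $\bw=-\bGam^\dag(\bC\bA+\dot\bC)\bx$, and its output satisfies $\dot\by=\bG\bx$. Choose $\bz(0)$ such that $\be(0)=\zero$. Then~\eqref{eq:ues} forces $\bx=\bz+\bS\by$ for all times, and differentiation gives
\[
  \tA\bx=\bN(\bx-\bS\by)+\bR\by+\dot\bS\by+\bS\bG\bx .
\]
Applying this to the $n$ columns of a fundamental matrix of $\tA$ yields
\begin{equation}\label{eq:gain}
  \bN=\tA-\begin{bmatrix}\bR-\bN\bS+\dot\bS&\ \bS\end{bmatrix}\tC .
\end{equation}
The gain in brackets is bounded and $\bN$ is UES, which is (ii). \hfill$\square$

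\subsection{Item (ii) implies item (i)}\label{sec:suf}

The matrices $\bE=\bD\bGam^\dag$, $\tA$ and $\tC$ are bounded and Lipschitz by Section~\ref{sec:problem}. Lemma~\ref{le:filter} therefore provides a bounded Lipschitz gain $[\bK_1\ \ \bK_2]$ for which $\bN=\tA-\bK_1\bC-\bK_2\bG$ is UES. Set
\begin{equation}\label{eq:SR}
  \bS=\bE+\bK_2(\bI-\bC\bE),\qquad \bR=\bK_1+\bN\bS-\dot\bS .
\end{equation}
Then $\bS$ is bounded and Lipschitz, and $\bN,\bR$ are bounded.

Along any trajectory of~\eqref{eq:plant}, one has $\bE\dot\by=\bE(\bC\bA+\dot\bC)\bx+\bD\bw$, that is,
\[
  \dot\bx=\tA\bx+\bE\dot\by .
\]
Inserting this into $\dot\by=\dot\bC\bx+\bC\dot\bx$ gives $\bG\bx=(\bI-\bC\bE)\dot\by$. Consequently,
\[
  \dot\bx=\bN\bx+\bK_1\by+\bK_2\bG\bx+\bE\dot\by=\bN\bx+\bK_1\by+\bS\dot\by .
\]
By the choice of $\bR$, the estimate from~\eqref{eq:obs} solves the same equation, $\dot{\hat\bx}=\bN\hat\bx+\bK_1\by+\bS\dot\by$. Hence $\dot\be=\bN\be$, and~\eqref{eq:obs} is a strong observer. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

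\subsection{Observer design}

The construction accepts any bounded stabilizing gain $\bL$ of $(\tA,\tC)$, including a switched one. The gain is passed through~\eqref{eq:filter} with a sufficiently small $\eps$, and the result is inserted into~\eqref{eq:SR}. The filter is causal and also delivers the derivative $\dot\bK_2$ needed for $\dot\bS$. By~\eqref{eq:const}, the observer attains the decay constants $M,\mu$ of $\tA-\bL\tC$ up to an arbitrarily small loss. The price is that the bound on $\bR$ may grow like $1/\eps$. The Riccati equation used in~\cite{source} remains a practical way to find a gain when none is given.

\subsection{Discussion and Extensions}\label{sec:ext}

In~\cite[Corollaries~2 and~3]{source}, the block $\bG$ is removed from condition~(ii) when $p=q$ or when the plant is time invariant. For general plants, detectability of $(\tA,\bC)$ is stated there only as a sufficient condition. It is in fact necessary as well. An analogous redundancy of output derivatives is known for uniform observability, see~\cite[Lemma~7]{berkane}, where it is credited to Morin et al.\ and Hamel et al.

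\begin{corollary}\label{cor:reduced}
Under (A1)--(A3), the plant~\eqref{eq:plant} is uniformly strong$^*$ detectable if and only if $(\tA,\bC)$ is detectable. In that case it has a strong observer with $\bS=\bD\bGam^\dag$.
\end{corollary}

\begin{proof}
Let $\tA-\bL\bC$ be UES with $\bL$ bounded. Section~\ref{sec:suf} does not use the Lipschitz continuity of $\bK_1$, so it applies with $\bK_1=\bL$ and $\bK_2=\zero$. This gives a strong observer with $\bS=\bD\bGam^\dag$.

Conversely, take a strong observer and put $\bT=\bI-\bS\bC$. Since $\dot\bT+\bT\tA=\tA-\dot\bS\bC-\bS\bG$, identity~\eqref{eq:gain} becomes the time varying form of Luenberger's equation~\cite{luenberger},
\begin{equation}\label{eq:luen}
  \dot\bT+\bT\tA=\bN\bT+\bR\bC .
\end{equation}
Let $\bPhi$ be the transition matrix of $\bN$ and let $\nu>0$ bound $\|\bN\|$. For $s\ge t$ and $\bxi\in\mathbb R^n$,
\[
  e^{-\nu(s-t)}\|\bxi\|\le\|\bPhi(s,t)\bxi\|\le Me^{-\mu(s-t)}\|\bxi\| .
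\]
The usual Lyapunov matrix $\bP(t)=\int_t^\infty\bPhi^\tr(s,t)\bPhi(s,t)\,ds$ therefore satisfies
\[
  \frac1{2\nu}\bI\preceq\bP\preceq\frac{M^2}{2\mu}\bI,\qquad \dot\bP+\bN^\tr\bP+\bP\bN=-\bI .
\]
Define the bounded matrices
\[
  \bQ=\bT^\tr\bT+\bC^\tr\bC,\qquad \bW=\bT^\tr\bP\bT+\bC^\tr\bC,\qquad \bY=\bT^\tr\bP\bR+\bG^\tr .
\]
From $\bxi=\bT\bxi+\bS\bC\bxi$ one gets $\|\bxi\|^2\le(1+\|\bS\|^2)\,\bxi^\tr\bQ\bxi$. Thus $\bQ$ is uniformly positive definite, and so is $\bW$. By~\eqref{eq:luen} and $\dot\bC+\bC\tA=\bG$,
\[
  \dot\bW+\tA^\tr\bW+\bW\tA=-\bT^\tr\bT+\bY\bC+\bC^\tr\bY^\tr .
\]
With the bounded gain $\bL=\bW^{-1}(\bY+\tfrac12\bC^\tr)$, the solutions of $\dot\be=(\tA-\bL\bC)\be$ hence satisfy $\frac{d}{dt}(\be^\tr\bW\be)=-\be^\tr\bQ\be$. The uniform bounds on $\bW$ and $\bQ$ imply that $\tA-\bL\bC$ is UES.
\end{proof}

\section{Example}\label{sec:example}

For a smooth bounded scalar function $a$, consider
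\[
  \dot x_1=a(t)x_2,\qquad \dot x_2=0,\qquad \dot x_3=w,\qquad \by=[x_1\ \ x_3]^\tr .
\]
Here $\bGam=[0\ \ 1]^\tr$, $\tA=\bA$ and $\tC\bx=[x_1\ \ x_3\ \ ax_2\ \ 0]^\tr$. The bounded gain
\[
  \bL=\begin{bmatrix}1&0&1&0\\0&0&a&0\\0&1&0&0\end{bmatrix}
  \qquad\text{gives}\qquad
  \tA-\bL\tC=\operatorname{diag}(-1,-a^2,-1).
\]
For both $a(t)=\sin t$ and $a(t)=\sin(t^2)$, the difference $\int_{t_0}^ta^2\,ds-(t-t_0)/2$ is bounded uniformly in $t$ and $t_0$. In the second case this follows from the convergence of the Fresnel integrals. Condition~(ii) thus holds for both choices.

For $a(t)=\sin t$, assumptions (A1)--(A3) hold and $\bL$ is already Lipschitz. With $\bK=\bL$, formulas~\eqref{eq:SR} estimate the unmeasured state by
\[
  \dot z_2=-a^2z_2-(a^3+\dot a)y_1,\qquad \hat x_2=z_2+ay_1 ,
\]
and the error obeys $\dot e_2=-a^2e_2$.

For $a(t)=\sin(t^2)$, all assumptions hold except the bound on $\dot\bA$, and no strong observer exists. Indeed, $\bx(t)=[-\int_t^\infty\sin(s^2)\,ds\ \ \ 1\ \ \ 0]^\tr$ is a trajectory for $w=0$, and its output tends to zero. A strong observer has a UES matrix $\bN$ and bounded $\bR,\bS$, so it would produce $\hat\bx\to\zero$, although $x_2\equiv1$. The derivative bounds therefore cannot simply be dropped from Theorem~\ref{thm:main}.

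\section{Discussion and Outlook}\label{sec:outlook}

Under (A1)--(A3), the criterion of~\cite{source} follows from two computations along trajectories and from the fact that a stabilizing gain may be low-pass filtered. By Corollary~\ref{cor:reduced}, it is enough to test and to stabilize the pair $(\tA,\bC)$. Plants for which $\bC\bD$ changes rank are not covered, since $\bD\bGam^\dag$ need not be Lipschitz, or even bounded, in that case. A criterion for such plants would be a natural next step.

\begin{thebibliography}{99}

\bibitem{hautus}
M.~L.~J. Hautus, Strong detectability and observers, Linear Algebra and its Applications 50 (1983) 353--368.

\bibitem{dzx}
M.~Darouach, M.~Zasadzinski, S.~J. Xu, Full-order observers for linear systems with unknown inputs, IEEE Transactions on Automatic Control 39~(3) (1994) 606--609.

\bibitem{darouach}
M.~Darouach, Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs, arXiv:2611.27296 (2026).

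\bibitem{davila}
J.~D\'avila, M.~Tranninger, L.~Fridman, Finite-time state observer for a class of linear time-varying systems with unknown inputs, IEEE Transactions on Automatic Control 67 (2022) 3149--3156.

\bibitem{source}
M.~Tranninger, R.~Seeber, J.~G. Rueda-Escobedo, M.~Horn, Strong detectability and observers for linear time varying systems, arXiv:2103.12432 (2021). Numbering and comparisons refer to this version.

\bibitem{ravi}
R.~Ravi, A.~M. Pascoal, P.~P. Khargonekar, Normalized coprime factorizations for linear time-varying systems, Systems \& Control Letters 18~(6) (1992) 455--465.

\bibitem{khalil}
H.~K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{coppel}
W.~A. Coppel, Dichotomies in Stability Theory, Lecture Notes in Mathematics 629, Springer, 1978.

\bibitem{gil}
M.~Gil', Integrally small perturbations of linear nonautonomous systems, Circuits, Systems, and Signal Processing 31~(1) (2012) 361--369.

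\bibitem{berkane}
S.~Berkane, Uniform observability criteria for linear time-varying systems, arXiv:2610.34581 (2026).

\bibitem{luenberger}
D.~G. Luenberger, An introduction to observers, IEEE Transactions on Automatic Control 16~(6) (1971) 596--602.

\end{thebibliography}

\end{document}
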